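\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\C{\mathcal C}
\def\M{\mathcal M}
\def\N{\mathcal N}
\def\Tr{\operatorname{Tr}}
\def\diag{\operatorname{diag}}
\def\sign{\operatorname{sign}}
\def\ri{\operatorname{ri}}

\title{Online Dictionary Learning Conditions Its Own Sparse Coding Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse coding is stable when the atoms selected for a signal are far from linearly dependent. The theory of dictionary learning assumes this property or enforces it with an extra penalty. We prove that, on average, it is a consequence of learning. The online algorithm of Mairal, Bach, Ponce and Sapiro turns out to be an injective map of its sufficient statistics, which expands volume whenever it meets an ill-conditioned coding problem. For every bounded data stream, this yields a polynomial bound on the trace of the inverse Gram matrix of the selected atoms, weighted by the residual energy and averaged over all but logarithmically many iterations. The only randomness is one perturbation of the initial state, whose size enters through its logarithm. We also prove such a bound, with an asymptotically sharp constant, at every local minimizer of the expected cost. As an application, for noisy signals of varying contrast, the Lasso path has polynomially many kinks on average for learned dictionaries, although it has exponentially many for some other dictionaries.
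\end{abstract}

\section{Introduction}
The coefficients of a signal on a learned dictionary are used as features for classification, differentiated inside larger models, and read as explanations of neural networks. These uses require the coefficients to depend stably on the signal, which is a question about the Gram matrix of the atoms that the signal selects. For a dictionary designed by hand, incoherence controls this matrix. For a learned one, no term of the training objective appears to control it.

The difficulty is visible in the online algorithm of \citet{mbps}. Its analysis rests on their assumption (C), a lower bound on the smallest eigenvalue of the selected Gram matrices, uniform over all signals and all dictionaries that the algorithm visits. The same authors report that learned atoms are strongly correlated. Later analyses assume a smooth loss or obtain one from a ridge penalty \citep{mairal13,mensch,lnb,lyu}. The generalization bounds of \citet{mehta} depend on a similar eigenvalue, to be measured after learning. Conditioning can be encouraged by additional penalties \citep{ramirez,nelson}, and its failure has been proposed as a source of instability in sparse autoencoders \citep{chaudhry}. It is guaranteed near an incoherent dictionary that generated the data \citep{gjb}. We know of no earlier guarantee for general data.

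We show here that the property need not be assumed. An ill-conditioned code reacts strongly to a change of dictionary, and the algorithm feeds this reaction back into its state. We prove that the feedback always increases volume and never merges two states. Since the set of reachable states grows only polynomially with time, the algorithm cannot meet ill-conditioned problems often. The argument uses no model of the data, and it does not require the algorithm to converge.

Several ingredients have precedents. Bounding an average expansion rate by the volume of phase space is classical in statistical mechanics \citep{ruelle}. Volume arguments show that best-response dynamics avoid mixed equilibria in potential games \citep{swenson}, and \citet{duvenaud} follow the entropy of gradient descent through its Jacobians. Our inequality at local minimizers is a nonsmooth relative of the missing information principle \citep{orchard}; other consequences of the local optimality of dictionaries are drawn by \citet{dorrell}. Finally, smoothed analysis \citep{spielman} gives polynomial bounds for the Lasso with a randomly perturbed matrix \citep{li,sharma}. These bounds deteriorate polynomially as the perturbation vanishes, and they do not cover a matrix that is subsequently fitted to the data.

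Section~\ref{sec:problem} defines our measure of conditioning. Section~\ref{sec:online} studies one iteration of the algorithm, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:path} applies them to the regularization path, and Section~\ref{sec:ext} treats other formulations.

\subsection{Contributions}
Let $\chi$ be the weighted trace of the inverse Gram matrix defined in Eq.~\eqref{eq:chi}, for dictionaries with $k$ atoms in $\R^m$ and regularization parameter $\lambda$.
\begin{itemize}
\item We prove that online dictionary learning is reversible and expands volume. Consequently, on every bounded stream, the mean of $\chi$ over all but logarithmically many iterations is $O(k(m+k)\mu)$, up to a logarithmic factor (Theorem~\ref{th:run}). Here $\mu$ is the largest curvature of the surrogate function. It is $O(1/\lambda^2)$ in all cases, and $O(1/k)$ for balanced codes of bounded energy. For i.i.d.\ data, the logarithm and the exceptions disappear in the limit (Proposition~\ref{prop:limit}).
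\item We prove that every local minimizer of the expected cost satisfies
\[
\E[\chi]\le(\sqrt m+1)^2\,\E\big[\|\alpha\|_2^2+\lambda\|\alpha\|_1\big],
\]
whatever the number of atoms (Theorem~\ref{th:min}). The constant cannot be lowered below $m-1$.
\item We bound the expected number of kinks of the Lasso path in terms of $\E[\chi]$. This gives an exponential separation between learned and arbitrary dictionaries on the same data (Theorem~\ref{th:path} and Proposition~\ref{prop:exp}).
\end{itemize}

\subsection{Notation}
We write $x[i]$ for a coordinate of $x$, and $e_j$ for a vector of the canonical basis. The columns of $D$ are $d_1,\dots,d_k$, and $D_S$ is the submatrix of those indexed by $S$. Vectors indexed by $S$ are padded with zeros when needed. An unadorned $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Spaces of matrices carry the Frobenius inner product. We write $a_+=\max(a,0)$, and $\ri$ for the relative interior.

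\section{Problem Statement}\label{sec:problem}
Throughout the paper, $m\ge2$, $0<\lambda\le1$, and signals lie in the unit ball of $\R^m$. Let $\C$ be the set of $m\times k$ matrices whose columns have norm at most one. Dictionary learning minimizes over $\C$ the cost $f(D)=\E[\ell(x,D)]$, where
\begin{equation}\label{eq:loss}
\ell(x,D)=\min_{\alpha\in\R^k}\ \tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1 .
\end{equation}
We call a minimizer $\alpha$ a \emph{code}. All codes have the same residual $r=x-D\alpha$, and they are characterized by
\begin{equation}\label{eq:kkt}
d_j^Tr=\lambda\sign(\alpha[j])\ \text{ if }\alpha[j]\ne0,\qquad |d_j^Tr|\le\lambda\ \text{ otherwise}
\end{equation}
\citep[see][]{tibshirani}. It follows that
\begin{equation}\label{eq:l1}
\lambda\|\alpha\|_1=r^TD\alpha\le\tfrac14\|r+D\alpha\|^2\le\tfrac14 .
\end{equation}
Let $\Lambda=\{j:|d_j^Tr|=\lambda\}$, and $s[j]=\sign(d_j^Tr)$ for $j\in\Lambda$. The support $S$ of a code is contained in $\Lambda$. Assumption (C) of \citet{mbps} is a uniform lower bound on the eigenvalues of $D_\Lambda^TD_\Lambda$.

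The codes form a polytope, and $D_S$ has full column rank at each of its vertices. For such a code, we set
\[
H=(D_S^TD_S)^{-1},\qquad n_j=D_SHe_j/\sqrt{H[j,j]}\quad(j\in S).
\]
The vector $n_j$ has unit norm, and $H[j,j]^{-1/2}$ is the distance from $d_j$ to the span of the other selected atoms. Our measure of conditioning is
\begin{equation}\label{eq:chi}
\chi(x,D)=\omega\Tr(H),\qquad\text{where }\ \omega=\|r\|^2-\lambda^2 .
\end{equation}
It is zero when $S$ is empty. When the code is not unique, we take the smallest value among the codes with linearly independent atoms. The function $\chi$ is lower semicontinuous (Lemma~\ref{lem:lsc} in Appendix~\ref{app:lsc}).

The factor $\Tr(H)$ is the squared Frobenius norm of $\partial\alpha/\partial x$ wherever the support is locally constant. It dominates the inverse of the smallest eigenvalue of $D_S^TD_S$. It is at least $|S|$, with equality for orthonormal atoms. As for the weight $\omega$, Eq.~\eqref{eq:kkt} gives
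\begin{equation}\label{eq:omega}
\|r-\lambda s[j]d_j\|^2\le\omega\qquad(j\in S),
\end{equation}
with equality for unit atoms. Thus $\omega\ge0$ when $S$ is not empty, and $\omega\ll\lambda^2$ only if all the selected atoms, and the signal with them, are nearly parallel. A bound on $\chi$ controls the Gram matrix of every other signal.

Only an average bound can be expected. Take $m\ge3$, $k=2$, $\lambda=1/2$, and two unit vectors $u,u'$ at a small angle $\phi$. Let $x^\star=(b+e)/\sqrt2$, where $b$ is their unit bisector and $e$ is a unit vector orthogonal to both. Give mass $p$ to $x^\star$ and share the rest equally between $u$ and $u'$. The loss of a unit signal is minimal exactly when it is an atom up to sign. Hence, as $p\to0$, the global minimizers of $f$ approach $[u,u']$, up to order and signs. There, $x^\star$ selects both atoms, $\omega>1/4$, and the smallest eigenvalue is $1-\cos\phi$. No distribution-free constant can therefore serve in assumption (C), even at a global minimizer.

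\section{The Online Update}\label{sec:online}
In this section we regard one iteration as a map acting on the sufficient statistics. We show that it is injective, and we compute its Jacobian.

\subsection{Algorithm Outline}
A \emph{state} is a pair $Z=(A,B)$, where $A\in\R^{k\times k}$ is symmetric positive definite and $B\in\R^{m\times k}$. Using the entries of $B$ and the upper triangle of $A$ as coordinates, we view the states as an open subset of $\R^N$, with
\[
N=mk+k(k+1)/2\ \ge\ 3k .
\]
The dictionary $D(Z)$ is the unique minimizer over $\C$ of
\[
q_Z(D)=\tfrac12\Tr(DAD^T)-\Tr(D^TB).
\]
It is characterized by the existence of multipliers $\nu\in\R^k$ such that
\begin{equation}\label{eq:M}
B=DM,\qquad M=A+\diag(\nu),\qquad \nu\ge0,\qquad \nu[j]=0\ \text{ if }\|d_j\|<1 .
\end{equation}
The multipliers are unique, and $M$ is the curvature of the Lagrangian.

At iteration $t$, the algorithm of \citet{mbps} computes a code $\alpha_t$ of $x_t$ on $D_{t-1}=D(Z_{t-1})$ and sets
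\begin{equation}\label{eq:algo}
Z_t=Z_{t-1}+w_t\,(\alpha_t\alpha_t^T,\ x_t\alpha_t^T).
\end{equation}
We allow any deterministic weights $w_t>0$. The basic algorithm has $w_t=1$. Since $D(Z)$ is invariant under scaling of $Z$, the variant that forgets old data corresponds to $w_t=t^\rho$. As in the original analysis, the dictionary update is solved exactly.

For the rest of this section, we fix a signal $x$, a weight $w$, and a choice of code $\alpha(D)$ for each dictionary. One iteration is then the map
\[
\Phi(Z)=Z+w\,\Sigma(D(Z)),\qquad \Sigma(D)=\big(\alpha(D)\alpha(D)^T,\ x\alpha(D)^T\big).
\]

\subsection{Reversibility}
The map $\Phi$ can be discontinuous, but it loses no information.

\begin{lemma}\label{lem:inj}\textbf{[Injectivity of the update].}
If $Z'=\Phi(Z)$, then $D(Z)$ is the unique minimizer of $q_{Z'}-w\ell(x,\cdot)$ over $\C$. In particular, $\Phi$ is injective.
\end{lemma}
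\begin{proof}
Let $\alpha=\alpha(D(Z))$. Up to a term independent of $D$,
\begin{equation}\label{eq:gap}
q_{Z'}(D)-w\ell(x,D)=q_Z(D)+w\Big[\tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1-\ell(x,D)\Big].
\end{equation}
The bracket is nonnegative and vanishes at $D(Z)$, which is the unique minimizer of $q_Z$. Thus $Z'$ determines $D(Z)$, and then $Z=Z'-w\Sigma(D(Z))$.
\end{proof}

\subsection{Volume Expansion}
We call a dictionary \emph{regular} for $x$ if $D_\Lambda$ has full column rank and the code, which is then unique, has support $\Lambda$. By Eq.~\eqref{eq:kkt}, regular dictionaries form an open set, on which the support and the signs are locally constant and the code is smooth. We call a state regular if its dictionary is regular and $\nu[j]>0$ for every unit atom.

Given $D$, let $P_j$ be the orthogonal projector onto $d_j^\perp$ if $\|d_j\|=1$, and the identity otherwise. Let $P$ apply $P_j$ to the $j$-th column of a matrix, and let $V$ be its range. We define two linear maps with values in $V$:
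\[
\M\Delta=P(\Delta M)\quad(\Delta\in V),\qquad R(\dot A,\dot B)=P(\dot B-D\dot A).
\]
The operator $\M$ is symmetric, and its eigenvalues lie in $(0,\|M\|]$.

\begin{lemma}\label{lem:reg}\textbf{[Regular states].}
The regular states form an open set of full Lebesgue measure. On this set, $Z\mapsto D(Z)$ is smooth, with differential $\M^{-1}R$.
\end{lemma}
\begin{proof}
For $J\subseteq\{1,\dots,k\}$, let $\C_J$ be the set of dictionaries whose unit atoms are exactly those indexed by $J$. It is a product of spheres and open balls, with tangent space $V$. Consider the map
\[
\Psi_J(A,D,\nu)=\big(A,\ D(A+\diag(\nu))\big),\qquad A\succ0,\quad D\in\C_J,\quad \nu\in\R^J,
\]
whose domain has dimension $N$. By Eq.~\eqref{eq:M}, each state has exactly one representation of this form with $\nu\ge0$, and in it $D=D(Z)$. Differentiation gives $\dot B-D\dot A=\dot DM+D\diag(\dot\nu)$. Applying $P$, we get
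\[
R(\dot A,\dot B)=\M\dot D .
\]
Hence $(\dot A,\dot B)=0$ forces $\dot D=0$, and then $\dot\nu=0$. So $\Psi_J$ is a diffeomorphism from $\{\nu>0\}$ onto an open set, and the formula for the differential follows. The images of the sets $\{\nu[j]=0\}$, $j\in J$, are null.

It remains to see that almost every $D\in\C_J$ is regular. We use a general position argument, as in \citet{tibshirani}. If $D_\Lambda$ is rank deficient, some $s[j]d_j$ is a linear combination of at most $m$ other vectors $s[i]d_i$, $i\in\Lambda$. Taking inner products with $r$ shows that the combination is affine. If instead $\alpha[j]=0$ for some $j\in\Lambda$, then $r$ is also the residual on the dictionary deprived of $d_j$, and $d_j^Tr=\pm\lambda$. In both cases, $d_j$ lies in a finite union of proper affine subspaces determined by the other atoms. Such a set is null in the ball and, since $m\ge2$, in the sphere. Fubini's theorem concludes.
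\end{proof}

We can now relate the Jacobian of $\Phi$ to the conditioning of the coding problem.

\begin{lemma}\label{lem:jac}\textbf{[Jacobian of the update].}
At a regular state with dictionary $D$ and code $\alpha$,
\[
\det\Phi'(Z)\ \ge\ 1+\frac{w}{\|M\|}\Big(\sqrt{\chi(x,D)}-\|\alpha\|\Big)_+^2 .
\]
\end{lemma}
\begin{proof}
If $S$ is empty, $\Phi$ is locally the identity. Otherwise, consider the map $K:V\to\R^S$ and its adjoint, given by
\[
K\Delta=\Delta_S^Tr-D_S^T\Delta\alpha,\qquad K^*\beta=P(r\beta^T-D\beta\alpha^T).
\]
Differentiating $D_S^T(x-D\alpha)=\lambda s_S$ in the direction $\Delta$ gives $\dot\alpha=HK\Delta$. The corresponding variation of $\Sigma$ is $(\dot\alpha\alpha^T+\alpha\dot\alpha^T,\ x\dot\alpha^T)$, whose image under $R$ is
\[
P(x\dot\alpha^T-D\alpha\dot\alpha^T-D\dot\alpha\alpha^T)=K^*\dot\alpha .
\]
Thus $R\Sigma'=K^*HK$ on $V$. By Lemma~\ref{lem:reg} and the identity $\det(I+XY)=\det(I+YX)$,
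\begin{equation}\label{eq:det}
\det\Phi'(Z)=\det(I+w\Sigma'\M^{-1}R)=\det(I_V+w\M^{-1}K^*HK).
\end{equation}
The operator $\M^{-1}K^*HK$ is similar to a positive semidefinite one. The determinant is therefore at least $1+w\Tr(\M^{-1}K^*HK)\ge1+w\Tr(K^*HK)/\|M\|$.

Let $j\in S$ and $\Delta=ue_j^T$, with $u$ in the range of $P_j$. Then $K\Delta=(u^Tr)e_j-\alpha[j]D_S^Tu$. The Cauchy--Schwarz inequality for the inner product defined by $H$ gives
\[
(K\Delta)^TH(K\Delta)\ge\frac{(e_j^THK\Delta)^2}{H[j,j]}=\Big(u^T\big(\sqrt{H[j,j]}\,r-\alpha[j]n_j\big)\Big)^2 .
\]
We sum over an orthonormal basis of vectors $u$ and over $j$, and apply the triangle inequality:
\[
\Tr(K^*HK)^{1/2}\ge\Big(\sum_{j\in S}H[j,j]\,\|P_jr\|^2\Big)^{1/2}-\|\alpha\| .
\]
Finally, $\|P_jr\|^2$ equals $\omega$ for a unit atom and $\|r\|^2\ge\omega$ otherwise.
\end{proof}

\subsection{Link with the Missing Information Principle}
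The operator $K^*HK$ is the Hessian on $V$ of the bracket in Eq.~\eqref{eq:gap}. It measures the curvature that is lost when the code is allowed to follow the dictionary. In the language of the EM algorithm, it is the missing information carried by $x$, and $\M$ is the complete information gathered so far \citep{orchard}. The missing information principle compares these two quantities in expectation at an optimum. Eq.~\eqref{eq:det} will let us compare them along an arbitrary run.

\section{Conditioning Analysis}\label{sec:main}
We first treat the dictionaries visited by the algorithm, then their limits, and finally all local minimizers of $f$.

\subsection{Assumptions}
\noindent\textbf{(H1) The stream does not depend on the initial perturbation.}
The sequence $(x_t)$ is any sequence in the unit ball, either deterministic or independent of $Z_0$. This covers i.i.d.\ samples, repeated passes over a training set, and nonstationary data.

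\smallskip
\noindent\textbf{(H2) The initial state is perturbed once.}
Fix $t_0>0$, any $\bar D\in\C$, and $0<\varepsilon<t_0/(m+k)$. The state $Z_0$ is uniform on the cube of half-width $\varepsilon$ around $(t_0I,t_0\bar D)$.

\smallskip
The center of this cube is the damped initialization of \citet[Section 3.4.4]{mbps}, and the bound on $\varepsilon$ ensures that $A_0\succ0$. Some perturbation is needed: two identical initial atoms remain identical forever if codes of minimal Euclidean norm are used.

\subsection{Main Results}
Let $M_t$ be the matrix of Eq.~\eqref{eq:M} for $Z_t$, and write
\[
\chi_t=\chi(x_t,D_{t-1}),\qquad \xi_t=\big(\sqrt{\chi_t}-\|\alpha_t\|\big)_+^2,\qquad\text{so that}\quad \chi_t\le2\xi_t+2\|\alpha_t\|^2 .
\]

\begin{theorem}\label{th:run}\textbf{[Conditioning along the run].}
Assume (H1) and (H2). Then:
\begin{enumerate}
\item Almost surely, $D_{t-1}$ is regular for $x_t$ at every iteration. In particular, every code is unique.
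\item For every $T$,
\begin{equation}\label{eq:main}
\E\bigg[\prod_{t=1}^T\Big(1+\frac{w_t\,\xi_t}{\|M_{t-1}\|}\Big)\bigg]\le\Big(1+\frac{w_1+\dots+w_T}{\varepsilon\lambda^2}\Big)^N .
\end{equation}
\item Let $w_t=1$ and $0<\delta<1$, and define
\[
\mu=\frac1T\max_{0\le t\le T}\|M_t\|,\qquad L=N\log\Big(3+\frac{T}{\varepsilon\lambda^2}\Big)+\log\frac1\delta .
\]
With probability at least $1-\delta$, there is a set $\mathcal E$ of at most $2L$ iterations such that
\begin{equation}\label{eq:mean}
\frac1T\sum_{t\le T,\ t\notin\mathcal E}\chi_t\le4\mu L .
\end{equation}
Moreover, $\mu\le1/\lambda^2$ whenever $T\ge6kt_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (H1), we may condition on the stream. Let $\Phi_t$ be the map of iteration $t$. Let $U_T$ be the set of initial states for which $Z_{t-1}$ is regular for $x_t$ for all $t\le T$. By Lemma~\ref{lem:jac}, each $\Phi_t$ is a local diffeomorphism on its regular set, so it pulls null sets back to null sets. By Lemma~\ref{lem:reg} and induction, $U_T$ is open and has full measure. This proves the first claim.

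The map $\Phi_T\circ\dots\circ\Phi_1$ is smooth on $U_T$, and injective by Lemma~\ref{lem:inj}. By Eq.~\eqref{eq:l1}, iteration $t$ changes each coordinate of the state by at most $w_t/\lambda^2$. The initial cube is therefore sent into a cube of half-width $\varepsilon+\sum_tw_t/\lambda^2$. The change of variables formula gives
\[
(2\varepsilon)^N\,\E\Big[\prod_{t=1}^T\det\Phi_t'(Z_{t-1})\Big]\le2^N\Big(\varepsilon+\sum_{t=1}^T\frac{w_t}{\lambda^2}\Big)^N,
\]
and Lemma~\ref{lem:jac} yields Eq.~\eqref{eq:main}.

Now let $w_t=1$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:logsum}
\sum_{t=1}^T\log\Big(1+\frac{\xi_t}{\|M_{t-1}\|}\Big)\le L .
\end{equation}
Let $\mathcal E=\{t\le T:\xi_t>\mu T\}$. Each of its elements contributes at least $\log2$ to the sum, so $|\mathcal E|\le2L$. Since $\log(1+a)\ge a\log2$ on $[0,1]$, we also have $\sum_{t\notin\mathcal E}\xi_t\le\mu TL/\log2$. Furthermore,
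\[
\sum_{t\le T}\|\alpha_t\|^2\le\Tr(A_T)\le k\mu T\le\mu TL/3,
\]
because $L\ge N\ge3k$. As $2/\log2+2/3<4$, Eq.~\eqref{eq:mean} follows.

Finally, Eq.~\eqref{eq:M} gives $\sum_j\nu[j]=\Tr(D_t^TB_t)-\Tr(D_tA_tD_t^T)$ at time $t$. Sample $i$ contributes $x_i^TD_t\alpha_i-\|D_t\alpha_i\|^2\le1/4$ to this difference. The initial state contributes at most $2kt_0$, and $\Tr(A_0)\le2kt_0$. Hence
\begin{equation}\label{eq:trace}
\|M_t\|\le\Tr(M_t)\le4kt_0+\frac t4+\sum_{i=1}^t\|\alpha_i\|^2\le4kt_0+\frac{5t}{16\lambda^2},
\end{equation}
which proves the bound on $\mu$.
\end{proof}

This is an averaged form of assumption (C). On the event of the third claim, and for all $\omega_0,\kappa>0$, the fraction of iterations at which $\omega\ge\omega_0$ and $D_\Lambda^TD_\Lambda$ has an eigenvalue below $\kappa$ is at most
\[
\frac{2L}{T}+\frac{4\mu L}{\omega_0}\,\kappa .
\]
The bound $\mu\le1/\lambda^2$ holds for every stream, but it replaces the largest eigenvalue of $M_t$ by the trace. Suppose that the codes have bounded mean energy and that $\|M_t\|=O(\Tr(M_t)/k)$, two properties that can be read from the state. Then Eq.~\eqref{eq:trace} gives $\mu=O(1/k)$, and the mean of $\chi_t$ is $O(m+k)$ up to the logarithm.

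For i.i.d.\ data, we next obtain a bound on fresh signals that involves neither $\varepsilon$ nor an exceptional set.

\begin{proposition}\label{prop:limit}\textbf{[Conditioning in the limit].}
Assume (H1) and (H2), with $w_t=1$ and i.i.d.\ signals. Let $\mu_\infty=\limsup_t\|M_t\|/t$. Almost surely, the sequence $(D_t)$ has a limit point $D_\infty$ such that
\[
\E_x[\chi(x,D_\infty)]\le3N\mu_\infty\le N/\lambda^2 .
\]
In particular, this holds for the limit whenever the sequence converges.
\end{proposition}
\begin{proof}
The second inequality follows from Eq.~\eqref{eq:trace}. Apply Eq.~\eqref{eq:logsum} with $T=2^n$ and $\delta=n^{-2}$. By the Borel--Cantelli lemma, almost surely its left side is at most $(N+o(1))\log T$ along these values of $T$.

Fix an integer $c\ge1$ and $\mu'>\mu_\infty$. For large $t$, the $t$-th term of that sum is at least $(1-o(1))\min(\xi_t,c)/(\mu't)$. We also have $\sum_{i\le t}\|\alpha_i\|^2\le k\mu't$ for large $t$, so summation by parts gives $\sum_{t\le T}\|\alpha_t\|^2/t\le k\mu'\log T+O(1)$. Therefore
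\[
\sum_{t\le T}\frac{\min(\chi_t,c)}{t}\le\big(2(N+k)\mu'+o(1)\big)\log T .
\]
Let $F_c(D)=\E_x[\min(\chi(x,D),c)]$. The martingale $\sum_t\big(\min(\chi_t,c)-F_c(D_{t-1})\big)/t$ is bounded in $L^2$, so it converges almost surely. Hence $\liminf_tF_c(D_t)\le2(N+k)\mu_\infty\le3N\mu_\infty$.

By Lemma~\ref{lem:lsc} and Fatou's lemma, $F_c$ is lower semicontinuous. The limit points of $(D_t)$ that satisfy $F_c\le3N\mu_\infty$ thus form a nonempty compact set. These sets decrease with $c$, so they have a common point, and monotone convergence concludes.
\end{proof}

Our next result does not depend on how the dictionary was found. It holds atom by atom, and it requires no differentiability of $f$. When the code is unique, write $\chi^{j}=\omega H[j,j]$ for $j\in S$. Set $\chi^j=0$ if $j\notin S$ or $\omega\le0$.

\begin{theorem}\label{th:min}\textbf{[Conditioning at local minimizers].}
Let $x$ have any distribution on the unit ball, and let $D$ be a local minimizer of $f$ over $\C$. Then almost every signal with $\omega>0$ has a unique code. For every atom $j$ and every measurable choice of codes,
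\begin{equation}\label{eq:min}
\E[\chi^j]\le(\sqrt m+1)^2\ \E\big[\alpha[j]^2+\lambda|\alpha[j]|\big].
\end{equation}
Consequently, $\E[\chi(x,D)]\le(\sqrt m+1)^2\,\E[\|\alpha\|^2+\lambda\|\alpha\|_1]\le m/\lambda^2$.
\end{theorem}
\begin{proof}
When $\omega>0$, let $\alpha$ be the mean of the vertices of the polytope of codes. Its support $S$ contains the support of every code. When $\omega\le0$, use the given choice. Fix $j$ such that $\alpha[j]\neq0$ with positive probability. Then $\|d_j\|=1$, since otherwise we could lengthen $d_j$, shrink $\alpha[j]$ by the same factor, and lower the cost.

Let $u\perp d_j$ be a unit vector, and let $D_\phi$ be obtained by replacing $d_j$ with $\cos\phi\,d_j+\sin\phi\,u$. Let $v(x)\in\R^k$ be bounded and measurable, with $|v[i]|\le n|\alpha[i]|$ for all $i$ and some constant $n$. The function
\[
g(\phi)=\E\big[\tfrac12\|x-D_\phi(\alpha+\phi v)\|^2+\lambda\|\alpha+\phi v\|_1\big]
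\]
satisfies $g(\phi)\ge f(D_\phi)\ge f(D)=g(0)$ near zero. Its penalty term is affine for $|\phi|\le1/n$, so $g$ is smooth there. Uniformly in $x$,
\[
D_\phi(\alpha+\phi v)=D\alpha+\phi\,(Dv+\alpha[j]u)+\phi^2\big(v[j]u-\tfrac12\alpha[j]d_j\big)+O(\phi^3).
\]
Since $\alpha[j]\,d_j^Tr=\lambda|\alpha[j]|$, the inequality $g''(0)\ge0$ reads
\begin{equation}\label{eq:second}
\E\big[\|Dv+\alpha[j]u\|^2-2v[j]\,r^Tu+\lambda|\alpha[j]|\big]\ge0 .
\end{equation}
This extends to every bounded measurable $v$ supported on $S$: set $v$ to zero where the condition involving $n$ fails, and let $n\to\infty$.

When $j\in S$, let $h\ge0$ be the distance from $d_j$ to the span of the other atoms of $S$. Choose $\beta$ supported on $S$, and depending only on $S$, with $\beta[j]=1$ and $\|D\beta\|=h$. For $c>0$, let $b=\min(h^{-2},c)$. When $j\notin S$, let $b=0$ and $\beta=0$. We apply Eq.~\eqref{eq:second} to $v=b\,(r^Tu)\beta$ and sum over an orthonormal basis of vectors $u$ of $d_j^\perp$. When $j\in S$ we have $\|P_jr\|^2=\omega$ and $bh^2\le1$, so that
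\[
\sum_u\|Dv\|^2\le b\omega,\qquad \sum_uv[j]\,r^Tu=b\omega,\qquad \Big|\sum_uu^TDv\Big|=b\,|(P_jr)^TD\beta|\le\sqrt{b\omega}.
\]
With $X=\E[b\omega]$ and $Y=\E[\alpha[j]^2+\lambda|\alpha[j]|]$, the Cauchy--Schwarz inequality gives
\[
X\le2\sqrt{XY}+(m-1)Y,\qquad\text{that is,}\qquad(\sqrt X-\sqrt Y)^2\le mY .
\]
Letting $c\to\infty$, we find that the expectation of $\omega/h^2$ over the event $\{j\in S,\ \omega>0\}$ is at most $(\sqrt m+1)^2Y$.

In particular, for almost every signal with $\omega>0$, no atom of $S$ lies in the span of the others. All codes are supported on $S$ and have the same residual, so the code is unique, and $h^{-2}=H[j,j]$. This proves Eq.~\eqref{eq:min}. The last bound follows from Eq.~\eqref{eq:l1} and $(\sqrt m+1)^2\le3m$.
\end{proof}

The constant is asymptotically sharp. Let $k=1$ and let $x$ be uniform on the unit sphere, so that every unit atom is a global minimizer. With $a=|d_1^Tx|$, we have $\chi=(1-a^2)\mathbf 1_{a>\lambda}$ and $\alpha^2+\lambda|\alpha|=a(a-\lambda)_+$. The density of $a$ is proportional to $(1-a^2)^{(m-3)/2}$, and one integration by parts gives $\E[\chi]=(m-1)\E[\alpha^2+\lambda|\alpha|]$.

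Eq.~\eqref{eq:min} has a statistical meaning. If $\omega/m$ is regarded as a noise variance, then $\chi^j/m$ is the usual squared standard error of the $j$-th regression coefficient. Up to a factor $1+o(1)$ and the shrinkage term $\lambda|\alpha[j]|$, its mean cannot exceed the mean square of the coefficient. When the codes have bounded energy, the residuals have energy of order one, and the supports have size proportional to $m$, the bound on $\E[\chi]$ has the order that orthonormal selected atoms would give.

\section{Application to the Regularization Path}\label{sec:path}
\citet{mbps} compute codes with the LARS homotopy \citep{efron}, whose path can have exponentially many pieces \citep{mairalyu}. The residual is a piecewise affine function of the regularization parameter. Let $\mathcal K(x,D)$ be its number of kinks on $(\lambda,\infty)$. When the matrices $D_\Lambda$ have full column rank, these are the kinks of the path followed by LARS.

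Increasing the parameter amounts to lowering the contrast of the signal. For learning to control the whole path, we ask that the data contain all contrasts.

\smallskip
\noindent\textbf{(H3) The signals are noisy and of varying contrast.}
We have $x=\gamma y$, where $\gamma$ is uniform on $(0,1)$ and independent of $y$. The vector $y$ has a $C^1$ density $p$ on $\R^m$, supported in the unit ball, with Fisher information $\int_{p>0}\nabla p\,\nabla p^T/p\preceq\sigma^{-2}I$.

\smallskip
For example, the density $\cos^2(\pi a/2)$ on $[-1,1]$ has Fisher information $\pi^2$, and convolution does not increase Fisher information. So $y$ may be an arbitrary random vector plus independent noise, whose coordinates are independent draws from this density multiplied by $\pi\sigma$, provided that the sum stays in the unit ball.

\begin{theorem}\label{th:path}\textbf{[Length of the path].}
Assume (H3). For every $D\in\C$,
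\begin{equation}\label{eq:path}
\E[\mathcal K(x,D)]\le\frac{\sqrt k}{\sigma}\Big(\sqrt m+\lambda^{-3/2}\sqrt{\E[\chi(x,D)]}\Big).
\end{equation}
Hence $\E[\mathcal K]\le2\sqrt{mk}/(\sigma\lambda^{5/2})$ at every local minimizer of $f$, and $\E[\mathcal K]\le2\sqrt{Nk}/(\sigma\lambda^{5/2})$ at the dictionary $D_\infty$ of Proposition~\ref{prop:limit}.
\end{theorem}
\begin{proof}
By homogeneity, $\mathcal K(x,D)$ is almost surely at most the number of kinks of the residual of $y$ at parameters $\tau\in(\lambda,1)$. By Eq.~\eqref{eq:kkt}, this residual is the projection of $y$ onto $\tau Q$, where $Q=\{\theta:\|D^T\theta\|_\infty\le1\}$.

Let $F$ be a nonempty face of $Q$, possibly $Q$ itself. Its normal cone $\N_F$ is generated by the signed atoms $s[j]d_j$, $j\in\Lambda$, whose constraints are tight on $F$. Let $W$ be their span, and let $\theta_F$ be the common projection onto $W$ of the points of $F$. The sets
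\[
C_F=\{(y,\tau):\ \lambda<\tau<1,\ \ y\in\tau\ri F+\N_F\}
\]
partition $\R^m\times(\lambda,1)$. On $C_F$, the fit $D\alpha$ equals $\Pi_Wy-\tau\theta_F$, where $\Pi_W$ is the projector onto $W$. Since $\ri F$ is open in $\theta_F+W^\perp$, a point of $C_F$ whose fit lies in $\ri\N_F$ is interior to $C_F$. Kinks can thus occur only where the fit lies on the relative boundary of $\N_F$.

Let $c_F$ be the vector of least norm, supported on $\Lambda$, with $Dc_F=\theta_F$. Set $v=\sum_{j\in\Lambda}|c_F[j]|\,s[j]d_j$. Then $v$ and $v\pm\theta_F$ belong to $\N_F$. Split the relative boundary of $\N_F$ into finitely many disjoint Borel pieces, each contained in a facet. Consider one piece $\Gamma$, and let $n\in W$ be an inner normal of its facet. We have $n^Tv\ge|n^T\theta_F|$, and a fit in $\Gamma$ requires $n^Ty=\tau\,n^T\theta_F$.

If $n^T\theta_F=0$, this concerns a null set of signals. Otherwise it can happen only at $\tau(y)=n^Ty/n^T\theta_F$. Let $Y_\Gamma$ be the set of $y$ such that $(y,\tau(y))$ lies in $C_F$ and has its fit in $\Gamma$. Since $p$ has compact support,
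\[
\int_{Y_\Gamma}p(y)\,dy\le\int_{Y_\Gamma}\int_0^\infty|v^T\nabla p(y+av)|\,da\,dy .
\]
The linear map $(y,a)\mapsto(y+av,\tau(y))$ sends $Y_\Gamma\times(0,\infty)$ into $C_F$. The absolute value of its determinant is $n^Tv/|n^T\theta_F|\ge1$. The images for different pieces are disjoint. Indeed, $av$ is the largest multiple of $v$ that can be subtracted from the fit of the image point without leaving $\N_F$, so the image point determines $a$, and then $\Gamma$. Summing over pieces and faces, we obtain
\begin{equation}\label{eq:rice}
\E[\mathcal K]\le\sum_F\int_{C_F}\|c_F\|\,\|D^T\nabla p(y)\|\,dy\,d\tau .
\end{equation}

We now bound $\|c_F\|$. Write $\chi_\tau$ for the quantity \eqref{eq:chi} at parameter $\tau$. For almost every $(y,\tau)\in C_F$, the fit lies in no proper subspace of $W$ spanned by atoms. The support $S$ that attains $\chi_\tau(y,D)$ then indexes a basis of $W$. Thus $D_SHs_S=\theta_F$ and $\|c_F\|\le\|Hs_S\|$. For $j\in S$, we have
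\[
\tau\big((Hs_S)[j]-s[j]\big)=\sqrt{H[j,j]}\ n_j^T(r-\tau s[j]d_j).
\]
By Eq.~\eqref{eq:omega}, it follows that $\|c_F\|\le\sqrt m+\sqrt{\chi_\tau(y,D)}/\tau$. Assumption (H3) gives $\int_{p>0}\|D^T\nabla p\|^2/p\le k/\sigma^2$, and $\nabla p=0$ wherever $p=0$. The Cauchy--Schwarz inequality in Eq.~\eqref{eq:rice} yields
\[
\E[\mathcal K]\le\frac{\sqrt k}{\sigma}\int_\lambda^1\Big(\sqrt m+\frac1\tau\sqrt{\E[\chi_\tau(y,D)]}\Big)d\tau .
\]
Finally, $\chi(\gamma y,D)=\gamma^2\chi_{\lambda/\gamma}(y,D)$, so that $\E[\chi(x,D)]=\int_\lambda^\infty\lambda^3\tau^{-4}\,\E[\chi_\tau(y,D)]\,d\tau$. A last application of the Cauchy--Schwarz inequality gives Eq.~\eqref{eq:path}. The two special cases follow from Theorem~\ref{th:min} and Proposition~\ref{prop:limit}.
\end{proof}

The next result, proved in Appendix~\ref{app:exp}, shows that these polynomial bounds do not follow from (H3) alone. Unlike the example of \citet{mairalyu}, it uses unit atoms and a parameter that is only polynomially small.

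\begin{proposition}\label{prop:exp}\textbf{[Exponential paths without learning].}
For every $m\ge4$, there are a distribution satisfying (H3) with $\sigma=1/(6\pi m)$, and a dictionary with $2m-3$ unit atoms, such that for $\lambda=1/(12m)$,
\[
\E[\mathcal K(x,D)]\ge\tfrac14(4/3)^{m-2}-\tfrac12 .
\]
\end{proposition}

By Eq.~\eqref{eq:path}, $\E[\chi]$ is also exponentially large for this dictionary. On the same data, both quantities are polynomial at every local minimizer.

\section{Extensions to Other Formulations}\label{sec:ext}
Lemma~\ref{lem:inj} uses only that the surrogate touches the loss from above. Lemma~\ref{lem:jac} uses only the equalities in Eq.~\eqref{eq:kkt}. This allows several variations.

\subsection{Mini-Batches}
Suppose that each iteration averages the statistics of several signals. The bracket in Eq.~\eqref{eq:gap} and the operator $K^*HK$ are then replaced by their averages. The first two claims of Theorem~\ref{th:run} follow as before, with $\xi_t$ averaged over the mini-batch.

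\subsection{Nonnegative Codes}
Under the constraint $\alpha\ge0$, all signs equal one and the inequalities in Eq.~\eqref{eq:kkt} become $d_j^Tr\le\lambda$. The competitors $\alpha+\phi v$ used for Eq.~\eqref{eq:second} remain nonnegative. With $\Lambda=\{j:d_j^Tr=\lambda\}$, the results of Section~\ref{sec:main} hold with the same proofs.

\subsection{Codes with a Fixed Number of Atoms}
Let $\ell(x,D)=\min\{\frac12\|x-D\alpha\|^2:\|\alpha\|_0\le s_0\}$, where $1\le s_0\le\min(k,m-1)$. Use codes with independent atoms, and let $\chi=\|r\|^2\Tr(H)$. The competitors $\alpha+\phi v$ are feasible, so the proof of Eq.~\eqref{eq:min} applies with $\lambda=0$. Every local minimizer with unit atoms therefore satisfies $\E[\chi]\le(\sqrt m+1)^2\E[\|\alpha\|^2]$.

For $x\neq0$ and almost every $D\in\C_J$, any $s_0$ atoms are independent and do not span $x$. Moreover, distinct supports of size $s_0$ give distinct errors, because the error of a support is a nonconstant rational function of any one of its atoms. The code is then locally smooth, and the proofs of Section~\ref{sec:online} apply with $\lambda=0$ and this notion of regularity. The codes are no longer bounded in advance. Eq.~\eqref{eq:main} holds with the right side $(b/\varepsilon)^N$ when the expectation is restricted to the event that all coordinates of $Z_T$ lie in $[-b,b]$.

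\section{Conclusion}
We have shown that dictionary learning produces, on average, the conditioning that its analysis has assumed. Along the online algorithm this follows from reversibility and volume expansion, and at local minimizers from a second variation. Neither argument needs a generating dictionary or any incoherence.

Three questions remain open. Theorem~\ref{th:run} concerns exact dictionary updates, whereas implementations often make a single pass over the atoms. We do not know whether its factor $N\mu$ can always be replaced by the bound of Theorem~\ref{th:min}. Finally, Theorem~\ref{th:path} bounds the length of the path for the learned dictionary and for signals of varying contrast. It does not bound the total cost of LARS during training, or cover signals normalized to a single contrast.

\appendix
\section{A Semicontinuity Lemma}\label{app:lsc}
\begin{lemma}\label{lem:lsc}\textbf{[Semicontinuity of $\chi$].}
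The function $(x,D)\mapsto\chi(x,D)$ is lower semicontinuous.
\end{lemma}
\begin{proof}
Let $(x_n,D_n)\to(x,D)$ with $\chi(x_n,D_n)\to c<\infty$. By Eq.~\eqref{eq:l1}, we may pass to a subsequence along which the codes that attain $\chi$ converge and have a fixed support $S$. Their limit is a code of $x$ on $D$, with support $S'\subseteq S$. If $\omega\le0$ at the limit, then $\chi(x,D)=0\le c$. Otherwise, the traces of the inverse Gram matrices converge to $c/\omega$. So $D_S$ has full column rank, and $\Tr((D_S^TD_S)^{-1})=c/\omega$. Passing from $S$ to $S'$ removes terms from this trace, and it can only increase the distance of each remaining atom to the span of the others. Hence $\chi(x,D)\le c$.
\end{proof}

\section{A Dictionary with Exponentially Long Paths}\label{app:exp}
We prove Proposition~\ref{prop:exp} by making the code iterate a tent map, a device familiar from depth separation results \citep{telgarsky}. Let $n=m-2$, and number the coordinates from $0$ to $n+1$. For $\eta\in[0,1]$ and $1\le i<n$, let $\phi_i\in(0,\pi/4]$ be the unique solution of
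\[
1-\sqrt2\sin\phi_i=\eta\,10^{-i}\cos\phi_i .
\]
It is continuous in $\eta$ and equals $\pi/4$ at $\eta=0$. The $2n+1$ unit atoms are
\[
d_0=\frac{3e_0-4e_1}{5},\qquad d_i^\pm=\cos\phi_i\,\frac{\pm3e_i-4e_{i+1}}{5}+\sin\phi_i\,e_{n+1},\qquad d_n^\pm=\frac{\pm e_n+e_{n+1}}{\sqrt2}.
\]

\paragraph{Candidate residuals.}
For a pattern $s\in\{\pm1\}^{n-1}$, the atoms $d_0,d_1^{s[1]},\dots,d_{n-1}^{s[n-1]},d_n^+,d_n^-$ form a basis $\mathcal B_s$ of $\R^m$. The vector $\theta_s$ that has inner product one with all of them satisfies $\theta_s[n+1]=\sqrt2$, $\theta_s[n]=0$, and
\[
3s[i]\,\theta_s[i]=5\eta10^{-i}+4\theta_s[i+1]\quad(1\le i<n),\qquad3\theta_s[0]=5+4\theta_s[1].
\]
A downward induction gives $\eta10^{-i}\le s[i]\theta_s[i]\le2\eta10^{-i}$ for $1\le i<n$. For $\eta>0$, the vectors $\theta_s$ are therefore distinct. The inner product of $\theta_s$ with an unused atom $d_i^{-s[i]}$ is $1-\frac65\cos\phi_i\,s[i]\theta_s[i]\in(0,1)$. By Eq.~\eqref{eq:kkt}, the residual of a vector $z$ at parameter $\tau$ is $\tau\theta_s$ whenever
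\begin{equation}\label{eq:pos}
z-\tau\theta_s\ \text{ has positive coordinates in the basis }\mathcal B_s .
\end{equation}
This condition is open in $(z,\tau,\eta)$, so we can study it at $\eta=0$.

\paragraph{Counting the patterns.}
Let $z$ belong to the cube $[5,7]\times[-3,-1]^n\times[5n+6,5n+8]$, and define
\[
u_0=z[0]-\tfrac53\tau,\qquad u_i=z[i]+\tfrac43|u_{i-1}|\quad(1\le i\le n).
\]
As $u_0$ ranges over $(0,3)$, the parameter $\tau$ stays in $(1.2,4.2)$, and every $u_i$ stays in $[-3,3]$. Hence
\[
h=z[n+1]-\sqrt2\,\tau-\tfrac53\sum_{i=1}^{n-1}|u_i|>5 .
\]
Suppose that $u_1,\dots,u_{n-1}$ are nonzero, with sign pattern $s$. At $\eta=0$, we have $\theta_s=\frac53e_0+\sqrt2e_{n+1}$, and one checks coordinate by coordinate that
\[
z-\tau\theta_s=\tfrac53u_0\,d_0+\tfrac{5\sqrt2}{3}\sum_{i=1}^{n-1}|u_i|\,d_i^{s[i]}+\tfrac{h+u_n}{\sqrt2}\,d_n^++\tfrac{h-u_n}{\sqrt2}\,d_n^- .
\]
Thus Eq.~\eqref{eq:pos} holds. Each $u_i$ is a piecewise affine function of $u_0$ with slopes $\pm(4/3)^i$, so it has finitely many zeros. Each pattern occupies an interval of values of $u_0$ on which $u_n$ is affine. Since $|u_n|\le3$, this interval has length at most $6(3/4)^n$. At least $\frac12(4/3)^n$ patterns therefore occur.

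\paragraph{End of the proof.}
Since Eq.~\eqref{eq:pos} is an open condition and the cube is compact, there is an $\eta>0$ for which every $z$ in the cube satisfies it for at least $\frac12(4/3)^n$ patterns, each on an open interval of parameters $\tau>1$. The residual of $z$ then has at least $\frac12(4/3)^n-1$ kinks on $(1,\infty)$.

Draw $z$ by adding to the center of the cube independent coordinates with density $\cos^2(\pi a/2)$ on $[-1,1]$. We have $\|z\|^2\le49+9n+(5n+8)^2\le(6m)^2$. So $y=z/(6m)$ satisfies (H3) with $\sigma=1/(6\pi m)$. When $\gamma\ge1/2$, all the kinks above appear on the path of $x=\gamma y$ at parameters larger than $1/(12m)$. This event has probability $1/2$, which proves the proposition. \qed

\end{document}
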